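# A DIRECT PROOF OF THE LIPSCHITZ EVOLUTION OF PROXIMAL MAPPINGS IN CONVEX HAMILTON-JACOBI THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a lower semicontinuous, proper, convex function on $\mathbb R^n$ evolve under a jointly convex Lagrangian that meets the growth conditions of Rockafellar and Wolenski. Rockafellar proved that the resulting proximal mapping, and the gradient of the resulting Moreau envelope, are locally Lipschitz in time and state together. We give a short, self-contained proof that needs neither Hamiltonian trajectories nor duality for problems of Bolza. One step of dynamic programming yields a Hamilton-Jacobi equation for the envelope, and this equation converts nonexpansivity in the state into Lipschitz continuity in time. The graphical Lipschitz property of the subgradients of the value function, at positive times, follows as well.

**Keywords:** Moreau envelopes, proximal mappings, Hamilton-Jacobi equations, full convexity, dynamic programming, graphically Lipschitzian mappings.

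## 1. INTRODUCTION

Moreau [1] attached to each lower semicontinuous (lsc), proper, convex function $f$ on $\mathbb R^n$ an *envelope* and a *proximal mapping*,
$$E(z)=\min_x\{f(x)+\tfrac12|x-z|^2\},\qquad P(z)=\operatorname{argmin}_x\{f(x)+\tfrac12|x-z|^2\}. \tag{1.1}$$
The minimizer exists and is unique. Put $Q=I-P$ and $M(z)=(P(z),Q(z))$. We need three facts from his theory. First, $M$ parameterizes the graph of $\partial f$:
$$(x,y)=M(z)\iff y\in\partial f(x)\ \text{ and }\ x+y=z. \tag{1.2}$$
Second, $M$ is nonexpansive for the Euclidean norm on $\mathbb R^{2n}$, by (1.2) and the monotonicity of $\partial f$:
$$|M(z')-M(z)|\le|z'-z|. \tag{1.3}$$
Third, $E$ is differentiable, with
$$\nabla E=Q. \tag{1.4}$$

Now let $f$ evolve under a Lagrangian $L$. An *arc* will mean an absolutely continuous function with values in $\mathbb R^n$. Set $f_0=f$ and, for $t>0$,
$$J_t(\xi)=f(\xi(0))+\int_0^tL(\xi,\dot\xi)\,d\tau,\qquad f_t(x)=\inf\{J_t(\xi)\mid \xi(t)=x\}, \tag{1.5}$$
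where $\xi$ ranges over the arcs on $[0,t]$. The assumptions are those of Rockafellar and Wolenski [2].

(A1) $L:\mathbb R^n\times\mathbb R^n\to(-\infty,\infty]$ is lsc, proper and jointly convex.

(A2) For some $\rho$ and every $x$, the set $F(x)=\{v\mid L(x,v)<\infty\}$ is nonempty and satisfies $\operatorname{dist}(0,F(x))\le\rho(1+|x|)$.

(A3) For all $x$ and $v$, one has $L(x,v)\ge\theta(\max\{0,|v|-\alpha|x|\})-\beta|x|$. Here $\alpha,\beta$ are constants, and $\theta$ is proper and nondecreasing on $[0,\infty)$ with $\theta(s)/s\to\infty$ as $s\to\infty$.

We may take $\rho,\alpha,\beta\ge0$. Since $L$ has an affine minorant, the integral in (1.5) is well defined in $(-\infty,\infty]$. Each $f_t$ is again lsc, proper and convex (Lemma 2 below), so it has its own $E_t$, $P_t$, $Q_t$ and $M_t$. Write
$$\bar f(t,x)=f_t(x),\qquad \bar P(t,z)=P_t(z),\qquad \bar E(t,z)=E_t(z).$$
Our subject is the main theorem of Rockafellar's paper [3]. Time derivatives at $t=0$ are one-sided.

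**Theorem 1** (Rockafellar). *Let $f$ be lsc, proper and convex, and let $L$ satisfy (A1)–(A3). Then $\bar E$ is differentiable, and $\bar P$ and $\nabla\bar E$ are locally Lipschitz continuous on $[0,\infty)\times\mathbb R^n$. In particular, $\bar E$ belongs to $\mathcal C^{1+}$.*

The only earlier proof we know is that of [3], which follows a trajectory of the Hamiltonian differential inclusion. It imports three results from [2]: the epi-continuity of $f_t$ in $t$, the continuation of Hamiltonian trajectories, and the theorem that these trajectories carry the graph of $\partial f$ onto that of $\partial f_t$. The last of these rests on duality for problems of Bolza. The proof also imports from [4] the differentiability of $\bar E$ and a formula for $\partial\bar E/\partial t$.

None of these results is assumed here. We obtain the formula for $\partial\bar E/\partial t$ directly from (1.5), with a linear differential equation for the upper estimate and the product rule for the lower one. That formula alone then gives the theorem. By (1.3) it makes $E_t-E_s$ locally Lipschitz in $z$ with constant $O(|t-s|)$, and by (1.4) the gradient of $E_t-E_s$ is $P_s-P_t$.

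Dynamic programming is of course the classical route to Hamilton-Jacobi equations, and the preliminary Lemma 2 recovers part of [2, Theorem 2.1] by Tonelli's direct method. The final step is akin to the known principle that, under quadratic growth, the displacement of a minimizer is controlled by the Lipschitz constant of the perturbation [5, Proposition 4.32].

## 2. HAMILTON-JACOBI EQUATION FOR THE ENVELOPE

The Hamiltonian is
$$H(x,y)=\sup_v\{\langle v,y\rangle-L(x,v)\}. \tag{2.1}$$
For each $R>0$ there is $c_R\ge0$ with $\theta(s)\ge Rs-c_R$ for all $s\ge 0$. Hence (A3) gives
$$L(x,v)\ge\lambda|v|-(\alpha\lambda+\beta)|x|-c_R\qquad\text{for }0\le\lambda\le R. \tag{2.2}$$
Thus $H<\infty$, while $H>-\infty$ by (A2). The function $H$ is convex in $y$, and it is concave in $x$ because $L$ is jointly convex. Like every finite concave-convex function on $\mathbb R^n\times\mathbb R^n$, it is Lipschitz on bounded sets [6, Theorem 35.1]. Since $L(x,\cdot)$ is lsc, proper and convex, the equality case of Fenchel's inequality [6, Theorem 23.5] gives
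$$v\in\partial_yH(x,y)\ \Longrightarrow\ L(x,v)-\langle v,y\rangle=-H(x,y). \tag{2.3}$$

Straight lines may have infinite cost, so we need another supply of arcs.

**Lemma 1.** *Let $k,h>0$, and let $a_0,\dots,a_n$ be the vertices of a regular simplex with center $x$ and inradius $kh$, so that $|a_i-x|=nkh$. Let $v_0,\dots,v_n$ be vectors with $|v_i|\le k$. Then there is an arc $\xi$ on $[0,h]$ with $\xi(0)=x$ such that $(\xi,\dot\xi)$ stays in the convex hull of the points $(a_i,v_i)$.*

**Proof.** Let $V$ be the affine mapping with $V(a_i)=v_i$, and solve $\dot\xi=V(\xi)$, $\xi(0)=x$. For $a$ in the simplex, $(a,V(a))$ lies in the stated hull, and in particular $|V(a)|\le k$. So $\xi$ cannot reach the boundary of the simplex before time $h$. □

The next lemma checks that the objects in Theorem 1 are well defined and locally bounded.

**Lemma 2.** *Under the hypotheses of Theorem 1, each $f_t$ is lsc, proper and convex, and the infimum in (1.5) is attained when finite. Moreover, $\bar P$ is bounded on bounded sets.*

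**Proof.** Convexity of $f_t$ follows from that of $J_t$. Fix $T>0$, and let $C$ denote constants independent of $t\in[0,T]$.

Given $x$, take $h=1/((\rho+1)(n+1))$ and $k=(1+|x|)/h$ in Lemma 1. By (A2) we can choose $v_i\in F(a_i)$ with $|v_i|\le(\rho+1)(1+|a_i|)\le k$. By convexity, $L$ is bounded above along the resulting arc. As $h$ does not depend on $x$, finitely many such arcs join into an arc $\xi^0$ on $[0,T]$ that starts in $\operatorname{dom}f$. It satisfies
$$|\xi^0(t)|\le C,\qquad f_t(\xi^0(t))\le C. \tag{2.4}$$

Next choose $\gamma\ge0$ with $f\ge-\gamma(1+|\cdot|)$, and let $w$ solve $\dot w=\alpha(w+1)+\beta$, $w(0)=\gamma$. Along any arc, (2.2) with $\lambda=w(\tau)+1$ and $R=w(T)+1$ gives, almost everywhere,
$$L(\xi,\dot\xi)\ \ge\ (w+1)|\dot\xi|-\dot w|\xi|-c_R\ \ge\ |\dot\xi|-\frac{d}{d\tau}(w|\xi|)-c_R .$$
Integrating and adding $f(\xi(0))$, we get
$$J_t(\xi)\ge\int_0^t|\dot\xi|\,d\tau-C(1+|\xi(t)|). \tag{2.5}$$
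By (2.4) and (2.5), $f_t$ is proper.

Let $t>0$, and suppose that $x_j\to x$ and $f_t(x_j)\to m<\infty$. Pick arcs with $\xi_j(t)=x_j$ and $J_t(\xi_j)\to m$. By (2.5) they obey a uniform bound $|\xi_j|\le b$. By (A3), the integrals of $\theta(\max\{0,|\dot\xi_j|-\alpha b\})$ are then bounded, so the $\dot\xi_j$ are uniformly integrable. By the Dunford-Pettis theorem, a subsequence of $(\xi_j(0),\dot\xi_j)$ converges weakly in $\mathbb R^n\times L^1$. The limit defines an arc $\xi$ with $\xi(t)=x$. On this space $J_t$ is norm-lsc, by Fatou's lemma applied to $L$ minus an affine minorant. Being convex, it is weakly lsc, so $f_t(x)\le J_t(\xi)\le m$. This proves lower semicontinuity, and the case $x_j=x$ proves attainment.

Finally, (2.4) and (2.5) show that $x=P_t(z)$ satisfies
$$\tfrac12|x-z|^2-C(1+|x|)\le E_t(z)\le C+\tfrac12(C+|z|)^2 .$$
This bounds $x$ when $z$ is bounded. □

**Proof of Theorem 1.** Fix $T>0$ and an open ball $Z\subset\mathbb R^n$. By Lemma 2, the set
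$$K=\{M_t(z)\mid 0\le t\le T,\ z\in Z\}$$
is bounded. Let $\kappa>0$ be a Lipschitz constant for $H$ on the set of points within distance 2 of $K$. At points within distance 1 of $K$, the subgradients of $H$ in $y$ and its supergradients in $x$ then have norm at most $\kappa$. They exist because $H$ is finite.

Let $z\in Z$ and $0\le t<t+h\le T$, with $n\kappa h\le1$. Put $(x,y)=M_t(z)$ and
$$\Delta=E_{t+h}(z)-E_t(z)+hH(x,y).$$
We claim that
$$-\kappa^2h^2\ \le\ \Delta\ \le\ (n+\tfrac12)\kappa^2h^2. \tag{2.6}$$

Splitting arcs at time $t$ in (1.5) gives
$$E_{t+h}(z)=\inf_\xi\Big\{f_t(\xi(0))+\int_0^hL(\xi,\dot\xi)\,d\tau+\tfrac12|\xi(h)-z|^2\Big\},$$
where $\xi$ ranges over all arcs on $[0,h]$. Introduce the convex functions
$$g(a)=f_t(a)-f_t(x)-\langle y,a-x\rangle,\qquad \ell(a,v)=L(a,v)-\langle v,y\rangle+H(x,y).$$
Then $g(x)=0$, and $g\ge0$ by (1.2). Substituting $z=x+y$ and $E_t(z)=f_t(x)+\frac12|y|^2$, and expanding the square, we find
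$$\Delta=\inf_\xi\Big\{g(\xi(0))+\int_0^h\ell(\xi,\dot\xi)\,d\tau+\tfrac12|\xi(h)-x|^2\Big\}. \tag{2.7}$$

*Upper estimate.* Apply Lemma 1 with $k=\kappa$ and $v_i\in\partial_yH(a_i,y)$. Here $|v_i|\le\kappa$ because $|a_i-x|=n\kappa h\le1$. By (2.3),
$$\ell(a_i,v_i)=H(x,y)-H(a_i,y)\le n\kappa^2h .$$
By convexity, $\ell(\xi,\dot\xi)\le n\kappa^2h$ along the resulting arc. Also $g(\xi(0))=0$ and $|\xi(h)-x|\le\kappa h$. Inserting this arc in (2.7) gives the right half of (2.6).

*Lower estimate.* For $|e|\le1$, the concave function $H(\cdot,y+e)$ has a supergradient of norm at most $\kappa$ at $x$. Hence, for *every* $a\in\mathbb R^n$,
$$H(a,y+e)\le H(x,y+e)+\kappa|a-x|\le H(x,y)+\kappa|e|+\kappa|a-x| .$$
Since $L(a,v)\ge\langle v,y+e\rangle-H(a,y+e)$, it follows that
$$\ell(a,v)\ge\langle v,e\rangle-\kappa|e|-\kappa|a-x| .$$
Take any arc $\xi$ on $[0,h]$ and put $r=|\xi-x|$, so that $|\dot r|\le|\dot\xi|$ almost everywhere. At time $\tau$, maximize over $|e|=\kappa\tau$ to obtain
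$$\ell(\xi,\dot\xi)\ \ge\ \kappa\tau|\dot\xi|-\kappa r-\kappa^2\tau\ \ge\ -\kappa\frac{d}{d\tau}(\tau r)-\kappa^2\tau .$$
The expression in braces in (2.7) is therefore at least
$$-\kappa h\,r(h)-\tfrac12\kappa^2h^2+\tfrac12r(h)^2=\tfrac12(r(h)-\kappa h)^2-\kappa^2h^2 .$$
This proves (2.6).

*Conclusion.* Since $H$ is bounded on $K$, (2.6) shows that $t\mapsto E_t(z)$ is Lipschitz on $[0,T]$, with right derivative $-H(M_t(z))$ at every $t<T$. Thus
$$E_t(z)-E_s(z)=-\int_s^tH(M_\tau(z))\,d\tau\qquad(s,t\in[0,T],\ z\in Z). \tag{2.8}$$
By (1.3), the right side is Lipschitz in $z\in Z$ with constant $\kappa|t-s|$. By (1.4), the left side has gradient $Q_t(z)-Q_s(z)$. Consequently
$$|P_t(z)-P_s(z)|=|Q_t(z)-Q_s(z)|\le\kappa|t-s|. \tag{2.9}$$
Together with (1.3), this makes $(t,z)\mapsto M_t(z)$, and hence $\bar P$, Lipschitz on $[0,T]\times Z$. In particular the integrand in (2.8) is continuous in $(\tau,z)$, so $\bar E$ has continuous partial derivatives and
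$$\nabla\bar E(t,z)=\big(-H(P_t(z),Q_t(z)),\ Q_t(z)\big). \tag{2.10}$$
This is Lipschitz on $[0,T]\times Z$, because $H$ is Lipschitz on $K$. Since $T$ and $Z$ were arbitrary, the theorem follows. □

The constant in (2.9) cannot be lowered in general. If $f$ is the indicator of $\{0\}$ and $L$ is the indicator of the constraint $v=v_0\neq0$, then $H(x,y)=\langle v_0,y\rangle$ has Lipschitz constant $|v_0|$, and $P_t(z)=tv_0$.

## 3. GRAPHICAL LIPSCHITZ PROPERTY OF THE SUBGRADIENTS

A set-valued mapping is *graphically Lipschitzian of dimension $d$* around a point of its graph if a smooth local change of coordinates turns the graph into that of a Lipschitz mapping of $d$ variables. The model is $\partial f$ under Minty's substitution $z=x+y$ [7], as in (1.2).

Since $\bar f$ need not be convex in $(t,x)$, its subgradients are taken in the sense of [8, Definition 8.3]. Suppose $t>0$ and $\bar f(t,x)$ is finite. A pair $(s,y)$ is a *regular subgradient* at $(t,x)$ if
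$$\bar f(t',x')\ge\bar f(t,x)+s(t'-t)+\langle y,x'-x\rangle+o(|t'-t|+|x'-x|). \tag{3.1}$$
The set $\partial\bar f(t,x)$ consists of the limits of regular subgradients at points $(t_j,x_j)\to(t,x)$ with $\bar f(t_j,x_j)\to\bar f(t,x)$.

In [3], the graphical Lipschitz property of $\partial\bar f$ is deduced from Theorem 1 together with the subgradient Hamilton-Jacobi equation of [2]. That equation is the first equivalence below, and it too can be read off from Section 2.

**Theorem 2** ([2], [3]). *Under the hypotheses of Theorem 1, one has for $t>0$*
$$(s,y)\in\partial\bar f(t,x)\iff \big[\,y\in\partial f_t(x),\ s=-H(x,y)\,\big]\iff(s,y)=\nabla\bar E(t,x+y). \tag{3.2}$$
*Hence $\partial\bar f$ is graphically Lipschitzian of dimension $n+1$ around every point of its graph with $t>0$.*

**Proof.** The second equivalence follows from (1.2) and (2.10). We prove the first for regular subgradients to begin with. Inequality (3.1) with $t'=t$ forces $y\in\partial f_t(x)$ by convexity, so we may assume this relation. Put $z=x+y$ and
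$$\varphi(t',x')=\bar E(t',z)-\tfrac12|x'-z|^2 .$$
Then $\varphi\le\bar f$, with equality along the locally Lipschitz curve $x'=P_{t'}(z)$, which passes through $(t,x)$. By (2.10), $\nabla\varphi(t,x)=(-H(x,y),y)$, so this pair is a regular subgradient of $\bar f$. Conversely, if $(s,y)$ satisfies (3.1), then restriction to the curve gives
$$(-H(x,y)-s)(t'-t)\ge o(|t'-t|).$$
As $t'$ may lie on either side of $t$, we get $s=-H(x,y)$.

The last condition in (3.2) is preserved under limits, since $\nabla\bar E$ is continuous. So passing to $\partial\bar f$ adds no new pairs, and (3.2) holds. Finally, the invertible linear mapping $(t,x,s,y)\mapsto(t,x+y,s,y)$ carries the graph of $\partial\bar f$ over $t>0$ onto the graph of $\nabla\bar E$ over $(0,\infty)\times\mathbb R^n$, and $\nabla\bar E$ is locally Lipschitz by Theorem 1. □
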